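# A SHORT ANALYSIS OF THE DUAL FEASIBLE FOREST ALGORITHM FOR THE LINEAR ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *The forest algorithm of Akgül and Ekin solves a feasible $n$ by $n$ assignment problem with $m$ edges in at most $(n-1)(n-2)/2$ pivots. It keeps dual feasibility and ends with a strongly feasible tree. It takes $O(n^3)$ time with arrays and $O(n^2\log n+nm)$ time with Fibonacci heaps. We give a short proof of these results that quotes only the cost of the heap operations. It needs neither re-rooting of trees nor an offset for the dual variables.*

Keywords: Assignment; signatures; pivoting; strongly feasible trees; forest algorithms.

**Résumé.** – *L'algorithme d'Akgül et Ekin résout un problème d'affectation réalisable d'ordre $n$ à $m$ arêtes en au plus $(n-1)(n-2)/2$ pivotages. Il conserve la réalisabilité duale et aboutit à un arbre fortement réalisable, en temps $O(n^3)$ avec des tableaux et $O(n^2\log n+nm)$ avec des tas de Fibonacci. Nous en donnons une preuve courte, où seul le coût des opérations sur les tas est admis.*

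Mots clés : Affectation; signatures; pivotage; arbres fortement réalisables; forêts.

Signature methods for the assignment problem go back to Balinski [4, 5], and were developed by Goldfarb [11], Akgül [1] and Paparrizos [12]. Akgül and Ekin [3] turned the $O(n^4)$ method of [12] into a dual feasible algorithm with the bounds stated above. Their proof, of which we know no later simplification, works with a collection of rooted trees, three types of pivot and a quoted characterization of strongly feasible trees. For the sparse bound they need all the dual and forest updates of a stage to take $O(n)$ time. At that step they sketch an offset technique and refer to [1, 11].

This note proves the same bounds for the same algorithm from three observations.

* The algorithm depends only on the edge set of the forest and on one fixed node. So no tree has to be re-rooted, and a pivot inside a stage just swaps two edges.
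* Every pivot lexicographically decreases a pair of integers $(k,l)$ with $2\le k\le l\le n-1$. The pivot bound is the number of such pairs.
* A link cancels any constant added to the dual variables of the main tree. So the dual update can be omitted there, with no offset to record the omission.

The stages, the heap keys and the dual feasibility argument come from [3], and our count is a repackaging of the count by levels in [3, 4]. Postponing dual updates is an old idea, found in [1, 11] and in the shortest path methods [9, 13]. Our implementation of a stage is a form of Dijkstra's algorithm [8], whose role in assignment algorithms is stressed in Akgül's survey [2]. The contribution is a simpler and complete proof; the bounds are not new.

## 1. PRELIMINARIES

Let $G$ be a bipartite graph with a set $U$ of $n$ **sources**, a set $V$ of $n$ **sinks** and $m\le n^2$ edges. An edge $(i,j)$ is directed from source $i$ to sink $j$ and has a real cost $c_{ij}$. We seek a cheapest **assignment** (perfect matching), and assume that an assignment exists. Additions and comparisons take unit time.

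The starting tree of the algorithm needs a source $r$ that is adjacent to every sink. This is no restriction. Missing edges at $r$ can be added with a cost larger than $\sum|c_{ij}|$. There are at most $n$ of them, and no optimal assignment uses one.

Given node values $y$, the **reduced cost** of an edge is
$$w_{ij}=c_{ij}-y_j+y_i .$$
We call $y$ **dual feasible** if $w\ge0$, and an edge **tight** if its reduced cost is zero. A rooted spanning tree is **strongly feasible** [6, 7] if it contains an assignment and all its other edges point away from the root. Its **signature** is the list of its sink degrees.

**LEMMA 1:** *A spanning tree whose sinks all have degree at most 2 has signature $(2,\dots,2,1)$, and is strongly feasible when rooted at its sink of degree 1. If its edges are tight for a dual feasible $y$, its assignment is optimal.*

*Proof:* The sink degrees add up to $2n-1$, which forces the signature. With the stated root, every sink has exactly one child and every source has exactly one parent. So the edges pointing towards the root form an assignment. Any assignment $M$ costs $\sum_V y_j-\sum_U y_i+\sum_M w_{ij}$. The last sum is nonnegative, and it is zero for the assignment in the tree. □

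We quote one result, due to Fredman and Tarjan [10]. In an initially empty Fibonacci heap that never holds more than $n$ items, deleting an item takes $O(\log n)$ amortized time. Inserting an item, decreasing a key and finding a least key each take $O(1)$ amortized time.

## 2. THE ALGORITHM

The algorithm keeps a vector $y$ and a spanning forest $F$. Degrees always refer to $F$, and a **leaf** is a *sink* of degree 1. Let $T_+$ be the component of $F$ containing $r$, and let $p(v)$ be the parent of $v$ when $T_+$ is rooted at $r$. The rest of the forest is $T_-$. The **cut** is the set of edges of $G$ from a source of $T_-$ to a sink of $T_+$.

The starting forest is the Balinski tree. It contains every edge $(r,j)$, with $y_r=0$ and $y_j=c_{rj}$. Each other source $i$ gets the value $y_i=\max_j(y_j-c_{ij})$ and one edge attaining this maximum. There are two routines.

> **decompose:** While $T_+$ has a sink of degree at least 3, take such a sink $v$ nearest to $r$ and delete $(p(v),v)$ from $F$.
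>
> **link:** Choose an edge $(u,v)$ of the cut with least reduced cost $\varepsilon$. Add $\varepsilon$ to $y$ on $T_+$, and then add $(u,v)$ to $F$.

A **pivot** consists of link and then decompose. The algorithm decomposes the starting tree and then pivots as long as $T_-$ is nonempty.

This is the algorithm of [3], with two changes of bookkeeping. There, $\varepsilon$ is subtracted on $T_-$, which gives the same reduced costs. Also, the trees of $T_-$ carry roots there, but neither routine looks at them.

**LEMMA 2:** *The following hold at the start and after each routine.*

(i) *$y$ is dual feasible, and $F$ is a forest of tight edges.*

(ii) *Every sink of degree less than 2 is adjacent to $r$ in $F$.*

(iii) *If $T_-$ is nonempty, then it contains a sink and the cut is nonempty.*

*Proof:* (i) This holds at the start and survives the deletion of edges. A link lowers the reduced costs in the cut by their minimum $\varepsilon\ge0$, raises those of the edges from $T_+$ to $T_-$ by $\varepsilon$, and changes no others. The new edge is then tight, and it joins two components.

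(ii) A sink loses an edge only when its degree is at least 3. So a sink of degree less than 2 has never lost an edge, and still has its edge from $r$.

(iii) Each tree of $T_-$ contains the sink at which it was cut off, so $T_-$ has $b\ge1$ sinks. By (ii) it has at least $2b$ edges, hence more than $2b$ nodes, hence more than $b$ sources. An assignment must match one of these sources to a sink of $T_+$. □

**LEMMA 3:** *Consider a pivot with link edge $(u,v)$. If $v$ is a leaf, the number of leaves drops by one. Otherwise the leaves do not change, $(u,v)$ replaces $(p(v),v)$ in $F$, and the new $T_+$ is the old one without its subtree at $v$.*

*Proof:* Decompose neither creates nor removes a leaf, and link changes the degree of no sink except $v$. This gives the claims about leaves. Before the pivot, all sinks of $T_+$ have degree at most 2. If $v$ is not a leaf, the link gives it degree 3, and all nodes newly connected to $r$ lie below $v$. So decompose deletes $(p(v),v)$ and stops. □

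We call a pivot of the second kind an **exchange**.

**THEOREM 1:** *Under the assumptions of Section 1, and however ties are broken, the algorithm stays dual feasible and stops after at most $(n-1)(n-2)/2$ pivots. It ends with a strongly feasible tree containing an optimal assignment.*

*Proof:* Just before a pivot, let $k$ be the number of leaves and $l$ the number of sinks in $T_+$. Then
$$2\le k\le l\le n-1 .$$
The last two inequalities follow from Lemma 2 (ii) and (iii). For the first, summing the sink degrees shows that $F$ has at least $2n-k$ edges, while a disconnected forest on $2n$ nodes has at most $2n-2$.

There are $(n-1)(n-2)/2$ such pairs $(k,l)$, and by Lemma 3 every pivot decreases the pair lexicographically. At the end $F=T_+$ is a spanning tree with sink degrees at most 2, so Lemma 1 and Lemma 2 (i) finish the proof. □

**THEOREM 2:** *Under the same assumptions, the algorithm can be run in $O(n^3)$ time with arrays and lists, and in $O(n^2\log n+nm)$ time with a Fibonacci heap.*

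*Proof:* Store $F$ as doubly linked adjacency lists. Building the starting tree takes $O(m)$ time. Decompose takes $O(n)$ time, by one search from $r$ that cuts off each sink of degree at least 3 as it is reached.

A **stage** is a maximal run of pivots that start with the same $k$, so there are fewer than $n$ stages. An exchange leaves $T_-$ nonempty and is therefore followed by another pivot. Thus a stage consists of zero or more exchanges and then one pivot into a leaf.

*A link cancels any constant added to $y$ on $T_+$.* Indeed, adding $\lambda$ on $T_+$ lowers every reduced cost in the cut by $\lambda$. The same edges attain the minimum, $\varepsilon$ becomes $\varepsilon-\lambda$, and $y$ after the link is the same as it would have been.

So in an exchange we may omit the dual update on the nodes that stay in $T_+$, and apply it only to the subtree that leaves. By induction, the stored $y$ is then correct on $T_-$ and off by a constant on $T_+$, and the pivots are unaffected. The last link of the stage, done in full, makes $y$ correct everywhere. This gives the following procedure, in which $w$ is computed from the stored $y$.

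```
begin {stage}
  search F from r to find T+ and its parent pointers
  Q ← the sinks of T+, each with key ∞;   S ← T−
  loop
    for each edge (i,j) of G with i ∈ S and j ∈ Q do
      if w(i,j) < key(j) then key(j) ← w(i,j), tail(j) ← i
    v ← a sink of least key in Q;   u ← tail(v);   ε ← key(v)
    if v is a leaf then exit loop
    S ← the subtree of T+ at v;   add ε to y on S
    remove S from T+ and its sinks from Q
    F ← F − (p(v),v) + (u,v)
  end loop
  add ε to y on T+;   F ← F + (u,v);   decompose
end {stage}
```

Inside the loop, $y$ changes at a node only at the moment when that node leaves $T_+$. An edge is scanned when it enters the cut, and its stored reduced cost is then fixed for as long as it stays there. Hence $(u,v)$ is always a valid link edge, and by Lemma 3 the procedure carries out one stage.

Inside the loop $T_+$ only loses subtrees. So its parent pointers stay valid, and the successive sets $S$ are disjoint. Each subtree $S$ is found in $O(|S|)$ time by a search from $v$ that avoids $p(v)$, and each edge of $G$ is examined at most once. Apart from the operations on $Q$, the stage therefore takes $O(n+m)$ time.

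On $Q$ there are at most $m$ key decreases, and at most $n$ each of insertions, deletions and searches for a least key. These take $O(n^2)$ time with an unsorted array and $O(n\log n+m)$ time with a Fibonacci heap. Summing over the stages gives both bounds. □

## 3. AVERAGE BEHAVIOR

The pair $(k,l)$ also gives the average case bound of [3] without a recurrence. That bound assumes the equally likely model of Balinski [5]: given the past, the head of each link edge is uniformly distributed over the sinks of $T_+$. This is a hypothesis about the run, and we do not derive it from a distribution of costs.

Under it, a pivot ends its stage with probability $k/l>k/n$. So the stage with $k$ leaves has expected length at most $n/k$, and the expected number of pivots is at most
$$\sum_{k=2}^{n-1}\frac nk\le n\ln n .$$

## 4. VARIATIONS

The proofs use only two properties of the starting spanning tree: its edges are tight for a dual feasible $y$, and its leaves are adjacent to $r$. Both theorems therefore hold from any given tree with these properties, which covers the more general start noted in [3].

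The row minimum start of [3] fits in the same way, and it avoids large artificial costs. Add a new source $r$ and a new sink $r'$, and join $r$ to all $n+1$ sinks at cost zero. Every assignment of the enlarged graph consists of $(r,r')$ and an assignment of $G$. The Balinski tree now joins each original source to a cheapest sink. Applying the theorems with $n+1$ in place of $n$ gives at most $n(n-1)/2$ pivots and the same time bounds.
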